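\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}
\newcommand{\EEXP}{\textsf{2EXPTIME}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\blank}{\square}

\title{Nash Equilibria in Symmetric Games with Mutual Observation:\\
Removing the Memory Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouyer, Markey and Vester showed that the existence of a pure symmetric Nash
equilibrium in a network of identical players with \LTL{} objectives is
\EXPSPACE-complete for bounded memory, and undecidable without a bound. We
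remove the bound in three cases, with the number of players written in binary.
The existence of an equilibrium in which everybody wins remains
\EXPSPACE-complete, over all networks. Constrained existence is \EEXP-complete
when observation is \emph{mutual} (objectives depend only on neighbours, and
neighbours see each other's public labels) and the initial configuration is
\emph{balanced} (for instance, all players start in the same state). It is also
\EEXP-complete when the players start in the same state and observe a sum over
their neighbours in an arc-transitive graph. In mutual networks with a common
initial state, the answer does not depend on the number of players. For
memoryless strategies, in contrast, we prove \EXPSPACE-hardness for one fixed
game of this kind, whose only input is the number of players. Finally, dropping
either mutuality or balance makes the unbounded problem undecidable.
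\end{abstract}

\section{Introduction}

\paragraph{Equilibria in networks of devices.}
Devices that share a medium often run the same program while pursuing their own
goals. Each of them sees only a few of the others. A designer would like a
program that no device has an interest in abandoning. In game-theoretic terms,
this is one strategy that forms a Nash equilibrium when everybody follows it.
Bouyer, Markey and Vester~\cite{BMV14,BMV17} introduced \emph{symmetric game
networks} to study this question. Every player moves in a private copy of a
finite arena, and the players interact through observations and objectives.

\paragraph{The memory bound.}
The main theorem of~\cite{BMV14} says that the existence, positive existence
and constrained existence of a symmetric equilibrium are \EXPSPACE-complete for
\LTL{} objectives, provided that the input bounds the memory of the strategies.
A negative answer thus leaves open whether more memory would help, and a
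positive answer concerns one network size only. The same paper shows that
neither restriction can be lifted in general. Existence is undecidable for
three players with unbounded memory. It is also undecidable when one strategy
must serve for every number of players, even if that strategy is memoryless.

\paragraph{Our contributions.}
We show that the memory bound can be removed in several natural cases.
Strategies are pure and objectives are given in \LTL{} throughout.
\begin{itemize}
\item For positive existence, the bound can be removed in every network, and
  the problem stays \EXPSPACE-complete (Theorem~\ref{thm:positive}).
\item For existence and constrained existence, it can be removed in
  \emph{mutual} networks with a \emph{balanced} initial configuration, where
  both problems are \EEXP-complete (Theorem~\ref{thm:mutual}, our main result).
  This covers two-way rings and tori in which all players start in the same
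  state. It also covers perfect information from any configuration, when the
  symmetries form a group.
\item In mutual networks with a common initial state, the restriction to one
  network size disappears too: one strategy serves for all sizes. It can be
  found in polynomial time if neighbours' states are fully visible and the
  degree and the formula have bounded size.
\item The bound can also be removed when players start in the same state and
  observe only their own state and a sum over their neighbours in an
  arc-transitive graph (Theorem~\ref{thm:sum}). This is the cell-phone example
  of~\cite{BMV14} with exact noise readings.
\end{itemize}

We also strengthen the lower bound of the bounded-memory theorem. Hardness holds
for one fixed arena and one fixed objective, on two-way rings with a common
initial state (Theorem~\ref{thm:fixed}). Without the memory bound, the answer
for this very game is the same for all ring sizes. Its hardness is therefore
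caused by the bound.

Neither hypothesis of the main result can simply be omitted. Existence is
undecidable on one-way rings of any fixed size $n\ge3$ with a common initial
state (Theorem~\ref{thm:oneway}). Constrained existence is undecidable on mutual
networks with unbalanced initial configurations (Theorem~\ref{thm:unbalanced}).
On the latter networks the non-symmetric problem is decidable, so the
requirement of symmetry alone causes undecidability. We do not classify all
decidable topologies.

\paragraph{Related work.}
Equilibria on graphs are usually found by guessing an outcome and solving
zero-sum games that describe punishments~\cite{BBMU15}. We follow this pattern.
Under imperfect information, the non-symmetric problem for \LTL{} is decidable
for two players and undecidable for three~\cite{GPW18}. Decidable classes with
more players have been obtained from hierarchical observation~\cite{BMMRV21},
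public signals~\cite{Bou18}, and public states with local
communication~\cite{BT19}. In a mutual network, views are in general
incomparable and there need be no public signal. Punishment by the deviator's
neighbours is a familiar idea for repeated matrix games on
networks~\cite{Nava16}. So is the assumption that a neighbour's signal is
sensitive to unilateral deviations~\cite{Lac12}. That literature is concerned
with folk theorems rather than decision problems.

Ehlers and Finkbeiner~\cite{EF17} solve synthesis for rotation-symmetric systems
in which every process sees all inputs. They keep track of the symmetries that
are not yet broken, and Theorem~\ref{thm:positive} uses the same idea. Building
on~\cite{PR90}, they also prove undecidability for a pipeline of two identical
processes, with a specification that mentions the signal between them. An
objective in a one-way ring cannot mention the intermediate players, so
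Theorem~\ref{thm:oneway} needs another argument. Our balanced configurations are
a form of the stable partitions used for anonymous networks~\cite{Ang80,YK96}.
The encoding of a tape with one player per cell comes from~\cite{BMV14}.

\section{Symmetric game networks}

\subsection{Definitions}

Let $[n]=\{0,\dots,n-1\}$. An \emph{arena} has a finite set $S$ of states, a
finite nonempty set of actions in each state, and a deterministic transition
function. We write $s\to s'$ if some action leads from $s$ to $s'$. A
\emph{path} is an infinite sequence $x_0\to x_1\to\cdots$. An arena is
\emph{complete} if $s\to s'$ for all $s,s'$.

\begin{definition}[\cite{BMV14}]
A \emph{symmetric game network} with $n$ players consists of an arena,
permutations $\pi_i$ of $[n]$ with $\pi_i(0)=i$ and $\pi_0=\mathrm{id}$, an
observation map $o$ on $S^n$, and an \LTL{} formula $\varphi$ with atoms of the
form ``player $j$ is in a state of $X$''. In a \emph{configuration} $t\in S^n$,
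player $i$ observes $o_i(t)=o(t\circ\pi_i)$. A \emph{play} $\rho$ consists of one
path $\rho[i]$ for each player, and $\rho_m$ is its configuration at time $m$.
Player $i$ \emph{wins} if $(\rho_m\circ\pi_i)_{m\ge0}\models\varphi$.
\end{definition}

In the notation of~\cite{BMV14}, $\pi_i$ is $\pi_{0,i}$, and $o(t)$ is the
$\equiv_0$-class of $t$. A player's observations determine whether he wins, and
his current observation determines his available actions. A configuration is
\emph{uniform} if all players are in the same state.

A \emph{strategy} maps nonempty sequences of observations to available actions.
It has \emph{memory} $\mu$ if a transducer with $\mu$ states computes it, and it
is \emph{memoryless} if it uses only the current observation. When a player sees
his own state, we let his strategy name the next state. A profile is
\emph{symmetric} if all players use the same strategy. It is a \emph{Nash
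equilibrium} if no losing player can win by changing only his own strategy. As
strategies are deterministic, a deviation amounts to choosing a path.
Deviations are never subject to a memory bound.

\begin{problem}[Constrained existence]
Given a network, an initial configuration $t$ and sets $W,L\subseteq[n]$, is
there a symmetric Nash equilibrium from $t$ in which the players of $W$ win and
those of $L$ lose? \emph{Existence} is the case $W=L=\emptyset$, and
\emph{positive existence} is the case $W=[n]$, $L=\emptyset$.
\end{problem}

\begin{remark}
The number $n$ is written in binary, while the arena and $\varphi$ are explicit.
The other data may be given by any templates that allow us, in time exponential
in the input size, to list the $\pi_i$, $t$, $W$ and $L$, and to compare two
observations. Our upper bounds do not restrict the number of observations.
\end{remark}

\begin{example}
In a \emph{ring}, $\pi_i(j)=i+j\bmod n$. In a \emph{one-way ring}, player $i$
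observes his own state and that of his predecessor $i-1$. In a \emph{two-way
ring}, he also observes the state of his successor $i+1$.
\end{example}

\subsection{Mutual observation}

\begin{definition}\label{def:mutual}
A network is \emph{mutual} if it comes with distinct nonzero indices
$p_1,\dots,p_d\in[n]$, an involution $a\mapsto\bar a$ of the set
$\{1,\dots,d\}$ of \emph{ports}, and a surjective \emph{labelling}
$\lambda\colon S\to\Lambda$, satisfying the following conditions. We write
$i\cdot a=\pi_i(p_a)$ for the \emph{neighbour} of $i$ on port $a$.
\begin{enumerate}
\item[(M1)] $(i\cdot a)\cdot\bar a=i$ for all $i$ and $a$.
\item[(M2)] $\varphi$ mentions only the players $0,p_1,\dots,p_d$.
\item[(M3)] $o(t)$ determines $t[0]$ and the labels $\lambda(t[p_a])$. It is
  itself determined by $t[0]$ and the labels $\lambda(t[j])$, $j\in[n]$.
\end{enumerate}
\end{definition}

A player thus sees his own state and the labels of his neighbours. He may have
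any further information about the labels of the other players. By~(M2), we may
read $\varphi$ as a formula on pairs $(x,y)$, where $x$ is the player's path and
$y$ is the $d$-tuple of his neighbours' paths.

\begin{definition}
Let $t$ be a configuration of a mutual network, and write $i\sim j$ if
$o_i(t)=o_j(t)$. We call $t$ \emph{balanced} if $i\sim j$ implies:
\begin{enumerate}
\item[(B1)] $i\cdot a\sim j\cdot a$ for every port $a$;
\item[(B2)] $o_i(t')=o_j(t')$ for every configuration $t'$ that is constant on
  each $\sim$-class.
\end{enumerate}
\end{definition}

Our algorithms take mutuality and balance as promises about the input.

\begin{example}
Two-way rings are mutual, and so are tori in which players observe their grid
neighbours. Uniform configurations are always balanced. So are configurations
in which all players have different observations.
\end{example}

\begin{example}
Assume perfect information, $o(t)=t$, and assume that the $\pi_i$ form a group.
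Then $\pi_i\pi_l=\pi_{\pi_i(l)}$. Take $\lambda=\mathrm{id}$, and close the set
of nonzero indices in $\varphi$ under the involution $p\mapsto\pi_p^{-1}(0)$.
This makes the network mutual. Moreover, \emph{every} configuration $t$ is
balanced. Indeed, $t\circ\pi_i=t\circ\pi_j$ implies
$t\circ\pi_i\pi_l=t\circ\pi_j\pi_l$, that is, $\pi_i(l)\sim\pi_j(l)$ for all $l$.
This gives (B1) and~(B2).
\end{example}

\subsection{Automata and machines}

We use three classical facts.
\begin{itemize}
\item An \LTL{} formula $\varphi$ has a B\"uchi automaton with
  $2^{O(|\varphi|)}$ states, which can be explored in polynomial
  space~\cite{VW94}.
\item A B\"uchi automaton with $N$ states has an equivalent deterministic parity
  automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities~\cite{Pit07}.
\item In a parity game with $N$ positions and $h$ priorities, each side has one
  positional strategy that wins from his whole winning region. Regions and
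  strategies can be computed in time $N^{O(h)}$~\cite{Zie98}.
\end{itemize}

Our reductions use the standard simulation of a Turing machine by a one-way
cellular automaton (see~\cite{UMS82}). Let $M$ be a deterministic machine that
starts on a blank tape, in a non-halting state, and idles once it has accepted
or rejected. Its configurations are words over an alphabet $C_0$, updated by a
local rule $\gamma\colon C_0^3\to C_0$. Let $\blank$ be the blank letter, and
$\iota$ the blank carrying the head in its initial state. A letter of $C_0$ is
\emph{accepting} if it carries the head in the accepting state. Put
$C=C_0\cup C_0^2$, with $(\blank,\blank)$ identified with $\blank$. Choose
$\delta\colon C^2\to C$ such that
\[
\delta(a,b)=(a,b),\qquad \delta\bigl((a,b),(b,c)\bigr)=\gamma(a,b,c)
\qquad(a,b,c\in C_0).
\]
Both equations give $\delta(\blank,\blank)=\blank$. For a finite or infinite word
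$u$ over $C$, let $\Delta(u)$ be the word of the same length with
$\Delta(u)_h=\delta(u_{h-1},u_h)$, where $u_{-1}=\blank$. Two applications of
$\Delta$ perform one step of $M$ and shift the tape by one cell.

Let $u^0=\iota\blank^\omega$ and $u^s=\Delta^s(u^0)$, and let $\Reach$ be the set
of nonempty finite prefixes of the words $u^s$. Then:
\begin{itemize}
\item $\Delta(\Reach)\subseteq\Reach$;
\item $M$ accepts if, and only if, some word of $\Reach$ contains an accepting
  letter;
\item if $M$ halts then $\Reach$ is regular, since $u^{s+2}=\blank u^s$ for all
  large $s$.
\end{itemize}
On a cycle of $n\ge3$ cells initialised to $\iota\blank^{n-1}$, the same rule
simulates $M$ on a circular tape with $n$ cells. If that computation accepts,
the shift brings an accepting letter to every cell. Otherwise no such letter
ever appears.

\section{Our results}

\paragraph{Undecidability with one-way observation.}
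A one-way ring with $n\ge3$ players satisfies (M2) and (M3) with a single port,
but violates (M1). This is enough for undecidability.

\begin{theorem}\label{thm:oneway}
For every fixed $n\ge3$, the existence of a symmetric Nash equilibrium from a
uniform configuration is undecidable for one-way rings with $n$ players and
\LTL{} objectives. So is the existence of such an equilibrium with finite
memory.
\end{theorem}

\begin{proof}
Put $r=n-1\ge2$; congruences are modulo $r$. Given $M$, we build a game that has
a symmetric equilibrium exactly when $M$ does not accept.

\emph{The arena.} All players start on a cycle of $r$ waiting states, which
counts time modulo $r$. At any time $m\ge1$ a player may \emph{depart}, that is,
be outside this cycle for the first time. From then on he alternates freely
between letters of $C$ and \emph{marks}, producing $u_0\beta_0u_1\beta_1\cdots$,
and his state remembers $m\bmod r$. Marks range over $\{0,1\}$ if $m\equiv2$, and
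over $\{0,1,2\}$ otherwise. We write $\langle m,u,\beta\rangle$ for this path.

\emph{The objective.} Let $x=\langle m,u,\beta\rangle$ be the path of a player,
and $z$ that of his predecessor. Consider the following rules.
\begin{enumerate}
\item[(R0)] $z=\langle m+r,\Delta(u),\beta'\rangle$ for some $\beta'$.
\item[(R1)] If $m\equiv1$, then for every $h$: if $\beta_h=0$ then $\beta'_h=0$,
  and if $\beta_h=1$ then $\beta'_h\in\{0,1\}$. In the latter case, $\beta'_h=1$
  if $u=u^0$, and $\beta'_h=0$ if $u_h$ is accepting.
\item[(R2)] If $m\equiv2$, then $\beta'=\beta$.
\end{enumerate}
The player wins if he departs, $x\ne z$, and some rule fails. The rules compare
positions at bounded distance and test whether $u=\iota\blank^\omega$, so this is
an \LTL{} property of $(x,z)$.

A strategy amounts to a map $f$ from the predecessor's path to the player's own
path. This map is \emph{strictly causal}: $f(x)_{m+1}$ depends only on
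$x_0,\dots,x_m$. In the outcome of the symmetric profile, all players follow the
same path $x^*=f(x^*)$, so they all lose. If one player follows $x$ instead, his
predecessor follows $z=f^r(x)$.

\emph{Suppose that $M$ does not accept.} Let $f$ fix the path that never
departs, and let $f\langle m,u,\beta\rangle=\langle m+1,u',\beta'\rangle$, where:
\begin{itemize}
\item if $m\equiv1$, then $u'=\Delta(u)$. We set $\beta'_h=1$ if $\beta_h=2$, or
  if $\beta_h=1$ and $u_0\cdots u_h\in\Reach$. Otherwise $\beta'_h=0$;
\item if $m\equiv2$, then $u'=u$. We set $\beta'_h=2$ if $\beta_h=1$ and
  $u_0\cdots u_h\notin\Reach$. Otherwise $\beta'_h=\beta_h$;
\item in all other cases, $u'=u$ and $\beta'=\beta$.
\end{itemize}
This map is strictly causal. Among $r$ consecutive applications, exactly one is
of the first kind, so (R0) holds.

For $m\equiv2$, the second kind is applied before the first, and both see the
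same word $u$. A mark $0$ stays $0$. A mark $1$ becomes $1$ or $2$, and then
returns to $1$. So (R2) holds.

For $m\equiv1$, the first kind is applied to $u$, and then the second to
$\Delta(u)$. A mark $0$ stays $0$. A mark $1$ stays $1$ if
$u_0\cdots u_h\in\Reach$, because $\Delta(\Reach)\subseteq\Reach$, and it becomes
$0$ otherwise. The set $\Reach$ contains the prefixes of $u^0$, and none of its
words has an accepting letter. So (R1) holds. No deviation wins, and $f$ is an
equilibrium.

\emph{Suppose that $M$ accepts}, say $u^s_h$ is accepting, and that $f$ is an
equilibrium. The path $x^*$ never departs. Otherwise a player could depart at
the same time as $x^*$ with a different letter, and win because (R0) fails.

By causality, each application of $f$ therefore postpones departure by at least
one step. Hence $f^r(x)\neq x$ for every departing path $x$, and so the rules
hold for $(x,f^r(x))$. By~(R0), each application postpones departure by exactly
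one step.

Consider the paths
\[
x^j=f^j\langle1,u^0,0^\omega\rangle,\qquad
\tilde x^j=f^j\langle1,u^0,0^h10^\omega\rangle\qquad(j\ge0),
\]
and let $b_j$ and $\tilde b_j$ be their marks of index $h$. Both paths depart at
time $j+1$. By causality they agree strictly before that mark, and
\begin{equation}\label{eq:merge}
b_j=\tilde b_j\ \Longrightarrow\ b_{j+1}=\tilde b_{j+1}.
\end{equation}
By~(R0), both $x^{ir}$ and $\tilde x^{ir}$ carry the word $u^i$. By~(R1), we have
$b_{ir}=0$ and $\tilde b_{ir}\in\{0,1\}$ for all $i$, and also $\tilde b_r=1$ and
$\tilde b_{(s+1)r}=0$.

Since $b_r\ne\tilde b_r$, implication~\eqref{eq:merge} gives $b_1\ne\tilde b_1$.
By~(R2), $b_{1+ir}\ne\tilde b_{1+ir}$ for all $i$. But
$b_{(s+1)r}=\tilde b_{(s+1)r}$, which contradicts~\eqref{eq:merge}.

Finally, if $M$ rejects then $\Reach$ is regular, so the equilibrium constructed
above has finite memory. Accepting and rejecting machines are recursively
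inseparable, which proves the second claim.
\end{proof}

\paragraph{Undecidability with an unbalanced configuration.}
With symmetric strategies, a player knows his position only through his
observations. From an unbalanced configuration, he may need help from a
neighbour to learn it. The punishments of different deviators then become
linked.

\begin{theorem}\label{thm:unbalanced}
The constrained existence of a symmetric Nash equilibrium from an arbitrary
configuration is undecidable for mutual networks with \LTL{} objectives, already
for $16$ players with two neighbours each.
\end{theorem}

\begin{proof}
The players form four disjoint cycles of length four. A state consists of a
label in $\Lambda=\{\circ\}\uplus C\uplus\{0,1\}$ and a \emph{secret} bit. The
label can change freely, and the secret never changes. A player observes his own
state and the labels of his predecessor and successor. Initially all labels are
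$\circ$, and opposite players of a cycle have the same secret. The four cycles
realise the four choices of secrets for their even and odd players.

A \emph{probe} is a label sequence $\circ^m\,u\,e\,\circ^\omega$ with $m\ge1$,
$u\in C^+$ and $e\in\{0,1\}$. Let $T=m+|u|$ be the time at which $e$ is shown. A
player wins if his labels form a probe and one of the following fails.
\begin{enumerate}
\item[(S1)] The labels of his successor begin with $\circ^{m+1}\Delta(u)\,e'$ for
  some bit $e'$, called the \emph{answer}. Those of his predecessor begin with
  $\circ^{m+3}\Delta^3(u)$.
\item[(S2)] If $u$ contains an accepting letter, then $e'=0$.
\item[(S3)] If $e'=1$ or $u$ is a prefix of $u^0$, then the successor's label at
  time $T+3$ is the player's secret.
\end{enumerate}
This is an \LTL{} objective. We ask for a symmetric equilibrium in which
everybody loses. Call \emph{scenario} a play in which one player $k$ follows a
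probe and the others follow the common strategy. A strategy is an equilibrium of
the required kind if, and only if, all its scenarios satisfy (S1)--(S3). We
show that there is one exactly when $M$ does not accept. Player numbers are
taken modulo $4$ within a cycle.

\emph{Suppose that $M$ does not accept.} A player shows $\circ$ until one of his
neighbours shows another label. If only his successor does so at that moment, he
shows $\Delta^3$ of the successor's word, with a delay of three steps. Otherwise
he shows $\Delta(v)$ with a delay of one step, where $v$ is his predecessor's
word. One step after the predecessor's bit, he shows $1$ if his own secret is $1$
and $v\in\Reach$, and $0$ otherwise. Two steps later, he repeats the label that
his successor showed one step earlier. In all other situations he shows $\circ$.

In a scenario, (S1) and (S2) are immediate. Player $k+2$ sees his predecessor
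leave $\circ$ first, with the word $\Delta(u)$. Under the premise of (S3), we have
$u\in\Reach$, so $\Delta(u)\in\Reach$. Hence $k+2$ shows his secret at time $T+2$.
It is also the secret of $k$, and $k+1$ repeats it at time $T+3$.

\emph{Conversely, suppose that all scenarios of some strategy satisfy the
rules.} Let $\Sigma$ be a scenario with data $(k,m,u,e)$ and answer $e'$. Let
$\Sigma^+$ be the scenario with data $(k+1,m+1,\Delta(u),e')$ in the same cycle.
We claim:
\begin{quote}
$(*)$\quad In $\Sigma$, the labels of $k+2$ begin with
$\circ^{m+2}\Delta^2(u)\,e''$, where $e''$ is the answer in $\Sigma^+$.
\end{quote}
We prove by induction on $\theta$, for all scenarios at once, that these labels
are as claimed at all times up to $\min(\theta,T+2)$. This is clear for
$\theta=0$. For the induction step, compare $\Sigma$ and $\Sigma^+$ up to time
$\theta'=\min(\theta,T+1)$. Player $k+1$ has the same labels in both, by the
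definition of $\Sigma^+$. Player $k+3$ follows $\circ^{m+3}\Delta^3(u)$ in both:
by (S1) in $\Sigma$, and by the induction hypothesis in $\Sigma^+$. So $k+2$
behaves in the same way in both scenarios up to time $\theta'+1$. In $\Sigma^+$ he
is the successor of the prober, and (S1) gives the required labels. This
proves~$(*)$.

Call $\Sigma$ \emph{live} if it satisfies the premise of (S3). Let $\Sigma$ be
live. Let $\tilde\Sigma$ use the same probe at the same position, in the cycle
where the secret of $k$ is flipped and that of $k+1$ is unchanged. By~$(*)$,
player $k+1$ has the same observations in $\Sigma$ and $\tilde\Sigma$ up to time
$T+1$. He therefore gives the same answer, and $\tilde\Sigma$ is live too.

By~(S3), his labels at time $T+3$ differ in the two scenarios. The only possible
cause is that the labels of $k+2$ differ at time $T+2$. By~$(*)$, one of
$\Sigma^+$ and $\tilde\Sigma^+$ has answer~$1$, and is in particular live.

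By induction, for every nonempty prefix $u$ of $u^0$ and every $s\ge1$, some
scenario with word $\Delta^s(u)$ has answer $1$. By~(S2), $M$ does not accept.
\end{proof}

\paragraph{Bounded-memory strategies.}
We next strengthen the lower bound of~\cite{BMV14}. The same construction will
give the lower bound for positive existence.

\begin{theorem}\label{thm:fixed}
There are a fixed arena, a fixed state and a fixed \LTL{} objective with the
following property. Given $n$ in binary, it is \EXPSPACE-complete to decide
whether the two-way ring with $n$ players, all starting in that state, has a
memoryless symmetric Nash equilibrium.
\end{theorem}

\begin{proof}
For membership, enumerate the finitely many memoryless strategies. For each of
them, search for a winning deviation on the fly in the product of $S^n$ with a
B\"uchi automaton for the objective.

By padding, there is an \EXPSPACE-complete language of binary words $v$ that is
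decidable in space $O(2^{|v|})$. Fix a machine $M$ that works as follows on a
blank circular tape. It marks a cell and counts the number $n$ of cells. It then
writes $n$ in binary as $1v$, and decides whether $v$ is in the language. The set
of $n\ge5$ for which $M$ accepts is \EXPSPACE-complete, and so is its complement.

Take the complete arena on $S=C\cup\{A_{bc},B_{bc}\mid b,c\in C\}$, with initial
state $\blank$. Extend $\delta$ to $S^2$ so that
\[
\delta(A_{bc},\blank)=B_{bc},\qquad \delta(B_{bc},\blank)=c,\qquad
\delta(\blank,B_{bc})=b.
\]
Let $z$, $x$ and $y$ be the paths of a player's predecessor, of the player, and
of his successor. The player wins if $x\ne y$ and one of the following holds:
\begin{enumerate}
\item[(a)] $y_{m+1}\ne\delta(x_m,y_m)$ for some $m$;
\item[(b)] $x_1=\iota$, $x_{m+1}=\delta(z_m,x_m)$ for all $m\ge1$, and some $x_m$
  is accepting.
\end{enumerate}
In the outcome of a symmetric profile all paths are equal, so everybody loses.

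Suppose that $M$ does not accept with $n$ cells, and let
$\sigma(a,b,c)=\delta(a,b)$. No deviation satisfies (a). A deviation satisfying
(b) would make the ring simulate $M$ from time $1$ and produce an accepting
letter, which is impossible. So $\sigma$ is an equilibrium.

Conversely, let $\sigma\colon S^3\to S$ be an equilibrium, with $n\ge5$. Whenever
a player deviates with $x\ne y$, his successor must obey $\delta$. A deviation
with $x_1\ne\sigma(\blank,\blank,\blank)$ shows that
$\sigma(\blank,\blank,\blank)=\blank$. A deviation with $x_1=s\ne\blank$ then
shows that $\sigma(s,\blank,\blank)=\delta(s,\blank)$.

Now fix $a,b,c\in C$, and let player $k$ begin with $\blank,A_{bc},\blank,a$. At
time $2$, players $k,\dots,k+3$ are in the states $\blank,B_{bc},\blank,\blank$;
here we use $n\ge5$. At time $3$, player $k$ is in $a$, player $k+1$ is in
$\delta(\blank,B_{bc})=b$, and player $k+2$ is in
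$\sigma(B_{bc},\blank,\blank)=c$. The next move of $k+1$ shows that
$\sigma(a,b,c)=\delta(a,b)$.

Thus, if a player moves to $\iota$ and then obeys $\delta$, the ring simulates
$M$. This deviation does not win, so $M$ does not accept with $n$ cells.
\end{proof}

\paragraph{Positive existence without a memory bound.}
When everybody wins, no deviation has to be deterred. It only remains to check
that the outcome can be produced by identical strategies.

\begin{theorem}\label{thm:positive}
With no bound on memory, the positive existence of a symmetric Nash equilibrium
for \LTL{} objectives in arbitrary symmetric game networks is
\EXPSPACE-complete. Doubly exponential memory suffices.
\end{theorem}

\begin{proof}
Consider the graph whose nodes are pairs $(t',\approx)$ of a configuration and an
equivalence on the players. The initial node consists of $t$ and the relation
$o_i(t)=o_j(t)$. An edge chooses available actions that are equal within each
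class, and moves to the resulting configuration $t''$. It then splits the classes
according to the observations $o_i(t'')$.

Along a path of this graph, $i\approx j$ holds exactly when $i$ and $j$ have made
the same observations so far. The outcome of a symmetric profile therefore gives
a path. Conversely, a path prescribes one action for each sequence of
observations that occurs on it, so it comes from a symmetric profile.

Take the product of this graph with $n$ B\"uchi automata, one for each player's
objective, and with a counter that cycles through their acceptance conditions. A
node of the product takes exponential space. We can guess an accepting lasso on
the fly, and Savitch's theorem gives membership in \EXPSPACE. The lasso can be
chosen of doubly exponential length. To follow it, a player stores the current
position on the lasso and his current class, which he updates from his next
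observation.

For hardness, take the machine $M$ of Theorem~\ref{thm:fixed}, the complete arena
on $C$, and the two-way ring started in $\iota\blank^{n-1}$. A player wins if
$x_{m+1}=\delta(z_m,x_m)$ for all $m$ and some $x_m$ is accepting. All players can
win only if $M$ accepts with $n$ cells. In that case they do so by obeying
$\delta$.
\end{proof}

\paragraph{General strategies under mutual observation.}
We come to the main result.

\begin{theorem}\label{thm:mutual}
Consider mutual networks with \LTL{} objectives, with $n$ in binary and no bound
on memory.
\begin{enumerate}
\item From balanced configurations, the existence and the constrained existence
  of a symmetric Nash equilibrium are \EEXP-complete. Doubly exponential memory
  suffices.
\item If the equilibrium need not be symmetric, the same upper bounds hold from
  every configuration.
\item Fix the arena, $\lambda$, the ports with their involution, $\varphi$, a
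  state $s$, and a payoff (win or lose). Consider all mutual networks with these
  data, of all sizes, started uniformly in $s$. Either none of them has a
  symmetric equilibrium with that payoff, or a single finite-memory strategy is
  such an equilibrium in all of them. We can decide which case holds in \EEXP.
  If $\lambda$ is injective and $d$ and the number of subformulas of $\varphi$
  are bounded, polynomial time and memory suffice.
\end{enumerate}
\end{theorem}

Fix the initial configuration $t$. For item~1, let $\sim$ be equality of initial
observations. For item~2, let $\sim$ be equality of players. In both cases, $t$ is
constant on classes, and (B1) and (B2) hold. A \emph{$\sim$-profile} is one in
which equivalent players use the same strategy. For item~1, a symmetric profile
is a $\sim$-profile. Conversely, a $\sim$-profile can be merged into a symmetric
one, since the first observation identifies the class. In both items we
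therefore look for equilibria among $\sim$-profiles.

We first describe punishments. For $s\in S$, let $K_s$ be the set of words
$(\ell,y)\in(\Lambda\times S^d)^\omega$ for which some path $x$ from $s$ has
$\lambda(x)=\ell$ and $(x,y)\models\varphi$. A B\"uchi automaton of exponential
size recognises $K_s$ by guessing $x$. Let $D$ be a deterministic parity automaton
with state set $Q$ that recognises $K_s$ from a state $q_s$, for each $s$. It has
doubly exponentially many states and exponentially many priorities. We write
$D(q,\ell,y)$ for its transition function.

The \emph{punishment game} has positions $(q,y)\in Q\times S^d$. In each round, a
\emph{coalition} chooses $y'$ with $y[a]\to y'[a]$ for every port $a$. Its
opponent then chooses a label $\ell'$, and the game moves to
$(D(q,\ell',y'),y')$. The coalition wins if the sequence of states of $D$ is
rejecting. Let $Z$ be its winning region. Let $\tau$ be a positional strategy
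that wins from all of $Z$, extended by arbitrary legal moves outside $Z$.

Given a word $(\ell,y)$, let $q_m$ be the state reached from $q_s$ after the
letters of indices $0,\dots,m$. The word is \emph{enforceable from $s$} if this
run is rejecting and
\begin{equation}\label{eq:enf}
\bigl(D(q_m,\ell',y_{m+1}),\,y_{m+1}\bigr)\in Z
\qquad\text{for all $m\ge0$ and all }\ell'\ne\ell_{m+1}.
\end{equation}
For a play $\rho$ and a player $k$, put
$w^k=\bigl(\lambda(\rho[k]),(\rho[k\cdot1],\dots,\rho[k\cdot d])\bigr)$.

\begin{lemma}\label{lem:char}
A play $\rho$ from $t$ is the outcome of a $\sim$-profile that is a Nash
equilibrium if, and only if, all its configurations are constant on classes and
$w^k$ is enforceable from $t[k]$ for every losing player $k$.
\end{lemma}

\begin{proof}
Let $\rho$ be the outcome of such an equilibrium. By (B2) and induction on time,
equivalent players have the same observations and the same states.

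Let $k$ be a losing player. By~(M3), the observations of the others depend on the
state of $k$ only through its label. Hence every $\ell\in\Lambda^\omega$ with
$\ell_0=\lambda(t[k])$ determines paths for all other players, whether or not
$\ell$ labels a path. Let $F(\ell)$ be the tuple of paths of the neighbours of
$k$. The map $F$ is strictly causal. Since $k$ has no winning deviation,
$(\ell,F(\ell))\notin K_{t[k]}$ for every such $\ell$.

Write $w^k=(\ell,y)$. Then $y=F(\ell)$, so the run on $w^k$ is rejecting. On any
label sequence beginning with $\ell_0\cdots\ell_m\ell'$, the value of $F$ begins
with $y_0\cdots y_{m+1}$. Continuing according to $F$ is thus a winning strategy
for the coalition from the position in~\eqref{eq:enf}.

Conversely, let $\rho$ satisfy the two conditions. Player $j$ follows $\rho[j]$ as
long as his neighbours show the labels prescribed by $\rho$. Suppose that he
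first sees a discrepancy at time $m+1$. He picks the least port $a$ on which it
occurs, and blames $k=j\cdot a$. Let $\ell'$ be the label that $k$ shows at that
time. Write $w^k=(\ell,y)$, and let $(q_m)$ be its run from $q_{t[k]}$.

From then on, $j$ ignores everybody except $k$. He simulates the punishment game
from $(D(q_m,\ell',y_{m+1}),y_{m+1})$, using $\tau$ for the coalition and the
subsequent labels of $k$ for the opponent. In each round he moves to component
$\bar a$ of the coalition's choice. These moves are legal, because
$k\cdot\bar a=j$ by (M1), so $j$ is in state $y_{m+1}[\bar a]$ when the simulation
starts. By~(B1), this strategy depends only on the class of $j$. The outcome of
the profile is $\rho$.

Now let a losing player $k$ deviate along a path $x$, and write $w^k=(\ell,y)$. If
$\lambda(x)=\ell$, all other players follow $\rho$. Since $w^k\notin K_{t[k]}$,
player $k$ still loses.

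Otherwise, let $m+1$ be the first time at which $\lambda(x)$ differs from $\ell$.
All other players follow $\rho$ up to and including time $m+1$. At that time each
neighbour of $k$ sees exactly one discrepancy, namely at $k$. So all neighbours
of $k$ blame $k$. They start the same simulation, and they feed it the same
labels. The neighbour $k\cdot b$ sees $k$ on port $\bar b$, so he plays component
$b$. Together, the neighbours therefore play $\tau$, from a position that is in
$Z$ by~\eqref{eq:enf}. The resulting word is not in $K_{t[k]}$, and $k$ loses.
Other players may later blame one of the punishers, but by (M2) their moves do
not affect the payoff of $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mutual}]
\emph{Upper bounds.} The punishment game has doubly exponential size and
exponentially many priorities. We can thus compute $Z$ and $\tau$ in doubly
exponential time.

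Condition~\eqref{eq:enf} only forbids some transitions of $D$ after the first
letter. The enforceable words are therefore recognised by a B\"uchi automaton of
doubly exponential size. It follows the run of $D$, avoids the forbidden
transitions, and guesses the dominant priority, which must be rejecting. Note
that if $w^k$ is enforceable from $t[k]$, then $k$ loses.

Let $c\le n$ be the number of classes. In a play that is constant on classes,
equivalent players have the same payoff, by (B1) and (M2). Enumerate the at most
$2^c$ assignments of payoffs to classes that agree with $W$ and $L$. For each of
them, form the product of the following:
\begin{itemize}
\item one copy of the arena for each class;
\item a B\"uchi automaton for $\varphi$ for each winning class;
\item the automaton for enforceability for each losing class.
\end{itemize}
Each automaton reads the neighbourhood of a representative of its class. By
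Lemma~\ref{lem:char}, an equilibrium with these payoffs exists if, and only if,
the product has a run that satisfies all its B\"uchi conditions. The product has
exponentially many factors, each of at most doubly exponential size. So it has
doubly exponential size, and the whole test is in \EEXP.

If the product has an accepting run, it has an accepting lasso of doubly
exponential length. In the strategy of Lemma~\ref{lem:char}, a player stores his
class, together with either a position on this lasso, or a port and a position of
the punishment game. (When he blames a winning player, he may move arbitrarily
instead.) This proves the upper bounds of items 1 and~2.

\emph{Uniform configurations.} Here $c=1$. The test asks for a single path $x$
from $s$ such that $(x,(x,\dots,x))\models\varphi$ if the payoff is a win, or such
that $(\lambda(x),(x,\dots,x))$ is enforceable from $s$ if it is a loss. Neither
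the test nor the resulting strategy refers to $n$ or to the $\pi_i$. The strategy
reads only the player's state and his neighbours' labels.

If $\lambda$ is injective, we can take for $D$ the product of a deterministic
parity automaton for $\varphi$ with a check that the labels describe a path. When
$\varphi$ and $d$ are bounded, $D$ has $O(|S|)$ states and boundedly many
priorities. The punishment game then has $O(|S|^{d+1})$ positions, and every step
above takes polynomial time. This proves item~3.

\emph{Lower bound.} Given an \LTL{} formula $\psi$ on an input bit $x$ and an
output bit $y$, it is \EEXP-hard to decide whether some strictly causal map from
inputs to outputs ensures $\psi$. This is \LTL{} realisability~\cite{Ros92}, with
several signals sent serially on one bit as in~\cite[Section~6]{EF17}.

Take two players with perfect information, and the complete arena on $\{0,1\}$.
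Both players start in $0$. With $x$ for the player's own state and $y$ for that of
the other player, the objective is
\[
\mathsf X\bigl((x=0\wedge y=1)\ \vee\ (x=1\wedge y=0\wedge\mathsf X\neg\psi)\bigr).
\]
Both players lose under every symmetric profile. An equilibrium strategy must
first move to $0$, since otherwise a deviator wins by moving to $0$. If the other
player moves to $1$, the strategy must then ensure $\psi$ from time $2$ on,
whatever he does. Conversely, moving to $0$ and then realising $\psi$ is an
equilibrium. So a symmetric equilibrium exists exactly when $\psi$ is realisable.
\end{proof}

\begin{remark}
Item~3 solves the parameterized synthesis problem of~\cite{BMV14} for mutual
networks with a uniform initial configuration and unrestricted memory. It
applies in particular to the game of Theorem~\ref{thm:fixed}.
\end{remark}

\paragraph{General strategies under aggregated observation.}
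Finally, we let the players sense only the total effect of their neighbours. A
player then has no ports, and cannot tell which neighbour has deviated.

Let $H$ be an undirected graph on $[n]$, regular of degree $d\ge1$. Assume that $H$
is \emph{arc-transitive}: its automorphisms act transitively on the ordered pairs
of adjacent vertices. Cycles, hypercubes and complete graphs are examples. Let
$\lambda$ map states to integer vectors. In the \emph{additive network} on $H$,
player $i$ observes $t[i]$ and the sum of $\lambda(t[j])$ over his neighbours $j$.
With unit vectors, he observes how many neighbours are in each state. The atoms
of $\varphi$ are now polynomial-time tests on this observation. Choosing
automorphisms for the $\pi_i$ makes the network symmetric.

\begin{theorem}\label{thm:sum}
For additive networks on arc-transitive graphs, with \LTL{} objectives, a uniform
initial configuration and no bound on memory, the existence and the constrained
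existence of a symmetric Nash equilibrium are \EEXP-complete. The payoffs of
symmetric equilibria depend on the graph only through its degree.
\end{theorem}

\begin{proof}
Let $s$ be the initial state, and put $\Lambda=\lambda(S)$. Define $K_s$, the
punishment game and enforceability as before, with one change. The coalition now
controls a single state $y\in S$, and $\varphi$ is evaluated on the observations
$(x_m,\,d\,\lambda(y_m))$.

Under a symmetric profile, all players follow the same path. So there is an
equilibrium in which all win if, and only if, $(x,x)\models\varphi$ for some path
$x$ from $s$. We claim that there is an equilibrium in which all lose if, and only
if, $(\lambda(x),x)$ is enforceable from $s$ for some path $x$ from $s$. Both
conditions can be tested in \EEXP{} as above, and they involve only $d$.

Let player $0$ show an arbitrary label sequence $\ell$ with $\ell_0=\lambda(s)$,
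while the others use a common strategy. By induction on time, their states are
invariant under the automorphisms that fix $0$. By arc-transitivity, all
neighbours of $0$ therefore have the same observations, and follow the same path
$F(\ell)$. If the strategy is an equilibrium in which all lose, the first part of
the proof of Lemma~\ref{lem:char} applies to $F$. It shows that $(\lambda(x),x)$ is
enforceable, where $x$ is the common path of the outcome.

Conversely, let $(\lambda(x),x)$ be enforceable. Define $F(\ell)$ by following $x$
until $\ell$ differs from $\lambda(x)$, and by playing $\tau$ afterwards. Then $F$
is strictly causal, and $(\ell,F(\ell))\notin K_s$ for every $\ell$ with
$\ell_0=\lambda(s)$. We construct a common strategy $\sigma$ under which the
neighbours of $0$ follow $F(\ell)$, by induction on the length of observation
sequences.

Suppose that $\sigma$ is defined on sequences of length at most $m$, and that the
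neighbours of $0$ follow $F(\ell)$ up to time $m$, for every $\ell$. A word
$\ell_0\cdots\ell_m$ then determines the states of all players other than $0$ up to
time $m$. It thus determines the common sequence $v(\ell_0\cdots\ell_m)$ of
observations of the neighbours of $0$.

The map $v$ is injective. Indeed, at the first time at which two label words
differ, the states of all players other than $0$ are still the same under both.
The sums seen by a neighbour of $0$ therefore differ at that time. So we may let
$\sigma$ move to $F(\ell)_{m+1}$ on $v(\ell_0\cdots\ell_m)$. This move is legal,
since the neighbour is in state $F(\ell)_m$. On the other sequences of length
$m+1$, define $\sigma$ arbitrarily.

Against $\sigma$, no path of player $0$ is winning. As $H$ is vertex-transitive,
the same holds for every player. Hence $\sigma$ is an equilibrium in which all
lose, which proves the claim.

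For hardness, the two-player game in the proof of Theorem~\ref{thm:mutual} is
additive, with $H$ a single edge and $\lambda$ the identity on $\{0,1\}$.
\end{proof}

\begin{remark}
Unlike Theorem~\ref{thm:mutual}, Theorem~\ref{thm:sum} makes no claim about
memory. The strategy that we construct may depend on $H$, and we have not shown
that it is finite-state.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{Ang80} D.~Angluin. Local and global properties in networks of
processors. In \emph{STOC}, 1980.

\bibitem{BMMRV21} R.~Berthon, B.~Maubert, A.~Murano, S.~Rubin and M.~Y.~Vardi.
Strategy logic with imperfect information. \emph{ACM Transactions on
Computational Logic} 22(1), 2021.

\bibitem{Bou18} P.~Bouyer. Games on graphs with a public signal monitoring. In
\emph{FoSSaCS}, 2018.

\bibitem{BBMU15} P.~Bouyer, R.~Brenguier, N.~Markey and M.~Ummels. Pure Nash
equilibria in concurrent deterministic games. \emph{Logical Methods in Computer
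Science} 11(2), 2015.

\bibitem{BMV14} P.~Bouyer, N.~Markey and S.~Vester. Nash equilibria in symmetric
games with partial observation. In \emph{Strategic Reasoning}, pages 49--55,
2014. arXiv:1404.0839.

\bibitem{BMV17} P.~Bouyer, N.~Markey and S.~Vester. Nash equilibria in symmetric
graph games with partial observation. \emph{Information and Computation} 254,
2017.

\bibitem{BT19} P.~Bouyer and N.~Thomasset. Nash equilibria in games over graphs
equipped with a communication mechanism. In \emph{MFCS}, 2019.

\bibitem{EF17} R.~Ehlers and B.~Finkbeiner. Symmetric synthesis. In
\emph{FSTTCS}, 2017. arXiv:1710.05633.

\bibitem{GPW18} J.~Gutierrez, G.~Perelli and M.~Wooldridge. Imperfect information
in reactive modules games. \emph{Information and Computation} 261, 2018.

\bibitem{Lac12} M.~Laclau. A folk theorem for repeated games played on a network.
\emph{Games and Economic Behavior} 76, pages 711--737, 2012.

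\bibitem{Nava16} F.~Nava. Repeated games and networks. In \emph{The Oxford
Handbook of the Economics of Networks}, 2016.

\bibitem{Pit07} N.~Piterman. From nondeterministic B\"uchi and Streett automata
to deterministic parity automata. \emph{Logical Methods in Computer Science}
3(3), 2007.

\bibitem{PR90} A.~Pnueli and R.~Rosner. Distributed reactive systems are hard to
synthesize. In \emph{FOCS}, 1990.

\bibitem{Ros92} R.~Rosner. \emph{Modular Synthesis of Reactive Systems}. PhD
thesis, Weizmann Institute of Science, 1992.

\bibitem{UMS82} H.~Umeo, K.~Morita and K.~Sugata. Deterministic one-way
simulation of two-way real-time cellular automata and its related problems.
\emph{Information Processing Letters} 14(4), 1982.

\bibitem{VW94} M.~Y.~Vardi and P.~Wolper. Reasoning about infinite computations.
\emph{Information and Computation} 115(1), 1994.

\bibitem{YK96} M.~Yamashita and T.~Kameda. Computing on anonymous networks:
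Part~I. \emph{IEEE Transactions on Parallel and Distributed Systems} 7(1), 1996.

\bibitem{Zie98} W.~Zielonka. Infinite games on finitely coloured graphs with
applications to automata on infinite trees. \emph{Theoretical Computer Science}
200, 1998.

\end{thebibliography}

\end{document}
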